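# Latency Limits of Stealthy Rotational Motion Control for Rigid-body Networks: Feasibility and Visibility Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealthy control lets a network of rigid bodies maneuver without disturbing the average attitude steered by a human operator. This paper studies what remains possible when information travels with delay, for deterministic controllers of arbitrary memory and complexity. We treat headings and full attitudes confined to a sufficiently small ball, and averages that minimize an analytic, strongly convex loss of distance. Suppose the loss is not a polynomial in the cosine of the spherical distance, as is the case for the Karcher mean. We prove that, under exact stealth, a sensor reading cannot change the set of attitudes until it reaches a body that knows the command being executed. The operator's latency and a body's reaction time therefore sum to at least the delay between them, and we determine all locally feasible latencies. Polynomial losses are exactly those that escape this limit with finitely many nearby helpers. The number needed is two for the normalized sum and four for the chordal mean. Finally, we quantify the cost of violating the limit for the Karcher mean on $SO(3)$. If $p$ of $n$ bodies make single-axis maneuvers of small amplitude $s$, each with $k$ private helpers, the least possible disturbance of the average has order $(p/n)s^{k+1}$.

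**Keywords:** Semi-autonomous systems, Stealthy control, Communication delay, Fundamental limitations

## 1. Introduction

In semi-autonomous navigation, an operator steers a collective quantity while the robots deal with events that only they can sense. Null-space methods keep the two activities from interfering (Antonelli et al. (2008)). In *stealthy control*, introduced by Terunuma et al. (2026b), autonomous motion leaves the average steered by the operator unchanged. Terunuma et al. (2026a) applied this idea to the mean heading of a rigid-body network and used it to prove convergence with a passive operator. Terunuma et al. (2026c) extended stealthy control to $SE(3)$ through the Karcher mean and demonstrated coverage and obstacle avoidance.

These designs use the current state of every body and deliver the command to all bodies at once. For translational motion, by contrast, there are architectures with communication delays (Lee and Spong (2005)) and with distributed access to the robots (Atman et al. (2018), Hatanaka et al. (2024)). Stealth is easy to distribute in that setting. A robot that must move asks one neighbor to make the opposite move, and neither needs to know what the operator is doing.

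For rotations, Tron et al. (2013) observed that the usual intrinsic consensus law does not converge to the Karcher mean, and Kraisler et al. (2023) proposed computing that mean with auxiliary states. Both works concern the asymptotic computation of a fixed mean. To our knowledge, it has remained open whether any controller can react locally while a distant operator moves the mean.

In this paper, we answer that question for the averages defined by an analytic, strongly convex loss of distance, on the balls specified in Assumption 1. The contributions are as follows.

i) For every non-polynomial loss, including the Karcher loss, exact stealth rules out local reactions, apart from bodies exchanging attitudes. We give a necessary and sufficient condition for a set of latencies to be locally feasible.

ii) A finite team of helpers that does not know the command can hide a freely moving body if and only if the loss is polynomial. We find the exact team size for the standard averages. The average of Terunuma et al. (2026a) attains the smallest possible size.

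iii) For the Karcher mean on $SO(3)$, small single-axis maneuvers and disjoint teams, we find the exact order of the disturbance caused by reacting too early.

Several ingredients have precedents. Our indistinguishability argument is of the kind that bounds the sum of read and write latencies in shared memory (Attiya and Welch (1994)). The polynomial dichotomy parallels the theory of sufficient statistics (Koopman (1936)). The last step of Lemma 1 is familiar from positive definite functions on spheres (Chen et al. (2003)). Section 4 uses a Bernstein-type inequality for analytic families (cf. Roytwarf and Yomdin (1997)) and moment matching as in mixture estimation (Heinrich and Kahn (2018)).

## 2. Scenario and Objective

We consider $n$ rigid bodies with kinematics $\dot R_i=R_i\hat\omega_i$, where $i\in\mathcal N=\{1,\dots,n\}$. The averaged variable $x_i$ lies on the unit sphere $\mathbb S=\mathbb S^\nu$. For $\nu=2$ it is the heading $R_i\mathrm e_3$. For $\nu=3$ it is the unit quaternion of $R_i$, with the sign closer to the command. Let $\theta(x,y)=\arccos x^\top y$, which for $\nu=3$ is half the rotation angle.

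Fix $0<r<\pi/4$. A tuple of points is *admissible* if it lies in some open ball of radius $r$ in $\mathbb S$. Its average $m(x)$ minimizes $q\mapsto\sum_iF(q^\top x_i)$ over that ball, for a loss $F$ of the following type.

**Assumption 1.** $F$ is real analytic near $[\cos2r,1]$, and $f(\theta)=F(\cos\theta)$ satisfies $f''>0$ on $[0,2r]$.

The usual averages are included (Hartley et al. (2013)):

- $F(u)=-u$ gives the *normalized sum* $\sum_ix_i/\|\sum_ix_i\|$. For $\nu=2$ it is the average of Terunuma et al. (2026a).
- $F(u)=-u^2$, with $\nu=3$ and $r<\pi/8$, gives the *chordal mean*.
- $F(u)=\arccos^2u$ gives the *Karcher mean*. For $\nu=3$ it is the average attitude of Terunuma et al. (2026c).

The spherical gradient of $F(q^\top x)$ with respect to $q$ is
$$
\psi(q,x)=F'(q^\top x)\{x-(q^\top x)q\}=-\frac{f'(\theta)}{\theta}\log_qx,\qquad \theta=\theta(q,x).
$$
The Hessian has the positive eigenvalues $f''$ and $f'\cot\theta$, and the gradient points outward on the boundary of the ball. Hence $m(x)$ is the unique point $q$ of the ball with
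$$
\sum_{i\in\mathcal N}\psi(q,x_i)=0. \tag{1}
$$
This point is a positive combination of the $x_i$, so it does not depend on the choice of ball. Since $f''>0$, the map $x\mapsto\psi(q,x)$ is a local diffeomorphism into $T_q\mathbb S$ for $\theta<2r$.

We next describe the flow of information. The operator is node $0$ and issues a desired average $q(t)$. Body $i$ receives a sensor signal $w_i(t)$. Let $\delta_{ij}\ge0$ be the least time that information needs to pass from node $i$ to node $j$, whether by communication or by measurement. These finite delays are symmetric, vanish for $i=j$, and satisfy the triangle inequality.

**Assumption 2.**

- The command may be any path $q:\mathbb R\to U_0$ of speed at most $v>0$, where $U_0\subset\mathbb S$ is nonempty and open. The command and the sensor signals can be chosen independently.
- The attitude $x_j(t)$ is a function of $t$, of the command up to time $t-\delta_{0j}$, and of each $w_i$ up to time $t-\delta_{ij}$.
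- The configuration $x(t)$ is always admissible.

The functions in the second item are arbitrary. The bodies may thus have unlimited memory, bandwidth and computing power, a common clock and frame, and full knowledge of the initial state.

The control is *stealthy with operator latency* $T\ge0$ if
$$
m(x(t))=q(t-T) \tag{2}
$$
for all times and all signals. The bodies in
$$
\mathcal I=\{j\in\mathcal N:\delta_{0j}\le T\}
$$
know the command being executed, and we call them *informed*.

To measure reaction time, let $\mathcal T\subset\mathcal N$ be a set of *tasked* bodies. For $a\in\mathcal T$, the signal $w_a$ is a locally generated reference, such as an evasive maneuver. It may be any path of speed at most $v$ in a set $U_a\subset\mathbb S$, and it must be followed with reaction time $\tau_a\ge0$:
$$
x_a(t)=w_a(t-\tau_a). \tag{3}
$$
The remaining bodies $\mathcal H=\mathcal N\setminus\mathcal T$ are *helpers*. Those that $a$ can reach in time form the set
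$$
\mathcal R_a=\{j\in\mathcal H:\delta_{aj}\le\tau_a\}.
$$
The latencies $(T,(\tau_a)_{a\in\mathcal T})$ are *locally feasible* if some controller achieves (2) and (3) for some nonempty open sets $U_0$ and $U_a$. Our objective is to determine which latencies are locally feasible.

**Remark 1.** For positions with the arithmetic mean, it suffices that an informed helper exists and that each $\mathcal R_a$ is nonempty. One helper in $\mathcal R_a$ subtracts the displacement of $a$, and one informed helper adds $n$ times the commanded displacement. These two helpers can be arbitrarily far apart.

## 3. Latency Limits of Stealthy Control

This section identifies what a group must conserve when it does not know the current average, and derives the feasible latencies from it.

We use the following facts on spherical harmonics (Dai and Xu (2013)). Let $P_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $\mathbb S$, normalized by $P_\ell(1)=1$. For $|u|<1$ and $\ell\ge1$ we have $|P_\ell(u)|<1$, and $P_\ell(u)\to0$ as $\ell\to\infty$. Moreover,
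$$
P_\ell(x^\top y)=\Phi_\ell(x)^\top\Phi_\ell(y),
$$
where the entries of $\Phi_\ell$ form a basis of the harmonics of degree $\ell$. A bounded measurable $F$ on $[-1,1]$ has an expansion $\sum_\ell F_\ell P_\ell$, and the degree-$\ell$ component of $q\mapsto F(q^\top x)$ is $F_\ell P_\ell(q^\top x)$.

When $F$ is a polynomial, let $\Phi:\mathbb S\to\mathbb R^N$ stack the blocks $\Phi_\ell$ with $\ell\ge1$ and $F_\ell\ne0$. Up to linear isomorphism, $\Phi(x)$ is $x$ for the normalized sum and the traceless part of $xx^\top$ for the chordal mean.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $x_1,\dots,x_k,y_1,\dots,y_k$ are at distance less than $2r$ from every point of an open ball $U$, and that*
$$
\sum_i\psi(q,x_i)=\sum_i\psi(q,y_i)\qquad\forall q\in U. \tag{4}
$$
*If $F$ is not a polynomial, then $(y_i)$ is a permutation of $(x_i)$. If $F$ is a polynomial, then $\sum_i\Phi(x_i)=\sum_i\Phi(y_i)$, and this equality conversely implies (4) for all $q$.*

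*Proof.* Equation (4) says that $\sum_i\{F(q^\top x_i)-F(q^\top y_i)\}$ is constant on $U$. For polynomial $F$, this function equals
$$
\sum_{\ell\ge1}F_\ell\,\Phi_\ell(q)^\top\sum_i\{\Phi_\ell(x_i)-\Phi_\ell(y_i)\}.
$$
A sum of harmonics of distinct positive degrees is constant on an open set only if every term vanishes. This proves the second assertion.

For the first assertion, suppose that the tuples are not permutations of each other. We show that $F$ is a polynomial. Canceling common terms leaves a nonempty sum
$$
\sum_ic_iF(q^\top p_i)=c_0\qquad\forall q\in U, \tag{5}
$$
with distinct points $p_i$ and nonzero coefficients $c_i$ for $i\ge1$. No two $p_i$ are antipodal, because $2r<\pi/2$.

Let $(b,1]$, with $b\ge-1$, be the largest such interval to which $F$ continues analytically. Let $D$ be the connected component of $\{q:q^\top p_i>b\ \forall i\}$ that contains $U$. By analyticity, (5) holds on $D$.

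Suppose that $b>-1$. The boundary of $D$ lies in the spheres $Z_i=\{q:q^\top p_i=b\}$. These spheres are distinct, so their pairwise intersections have codimension at least two, and removing those intersections leaves $\mathbb S$ connected. The remaining set contains points of $D$, and also points near $-p_1$ that lie outside the closure of $D$. It therefore contains a boundary point $q^*$ of $D$, and $q^*$ lies on exactly one $Z_i$.

Near $q^*$, the side $q^\top p_i>b$ belongs to $D$, and all terms of (5) except the $i$th are analytic. Parametrize the great circle through $q^*$ and $p_i$ locally by $u=q^\top p_i$. Then (5) expresses $F(u)$, for $u>b$, as a function that is analytic near $b$. This contradicts maximality.

Hence $b=-1$, and (5) holds everywhere except at the points $-p_i$. Near $-p_1$ all terms but the first are bounded, so $F$ is bounded on $(-1,1]$. Taking the component of degree $\ell\ge1$ in (5) and evaluating it at $q=p_1$ gives
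$$
F_\ell\Big\{c_1+\sum_{i>1}c_iP_\ell(p_1^\top p_i)\Big\}=0.
$$
The expression in braces tends to $c_1\ne0$. Thus $F_\ell=0$ for all large $\ell$, and $F$ is a polynomial. $\square$

The following theorem does not assume (3), so it applies to any autonomous mission.

**Theorem 1.** *Consider a controller satisfying Assumptions 1 and 2 and the stealth condition (2). Let $x$ and $x'$ be two runs whose signals differ only in $w_a$, and only after time $t_0$. Put*
$$
\tau_a^*=\min_{j\in\mathcal I}\delta_{aj}\ \ge\ \delta_{0a}-T.
$$
*Then the following statements hold for every $t\le t_0+\tau_a^*$.*

*i) If $F$ is not a polynomial, then $x'(t)$ is a permutation of $x(t)$.*

*ii) If $F$ is a polynomial, then $\sum_j\Phi(x_j'(t))=\sum_j\Phi(x_j(t))$.*

*iii) For every $F$, if the bodies with $\delta_{aj}<t-t_0$ share one attitude in $x(t)$, then $x'(t)=x(t)$.*

*Proof.* Choose $\gamma>0$ such that $\delta_{0j}\ge T+\gamma$ for all $j\notin\mathcal I$. By changing the command only after time $t-T-\gamma$, we can make $q(t-T)$ equal to any point $q$ of a small open ball $U$. This change does not affect any uninformed body at time $t$. In particular, (2) forces $\mathcal I\ne\emptyset$. The bound on $\tau_a^*$ is the triangle inequality.

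Apply the same change of command to both runs. At time $t$, each informed body has the same information in both runs, because $t-\delta_{aj}\le t_0$. Subtracting the two instances of (1) therefore gives
$$
\sum_{j\notin\mathcal I}\psi(q,x_j(t))=\sum_{j\notin\mathcal I}\psi(q,x_j'(t))\qquad\forall q\in U.
$$
The attitudes in this equation are those of the original runs. Admissibility gives the distance hypothesis of Lemma 1. The informed bodies also agree in the original runs, so i) and ii) follow.

In iii), only the specified bodies can differ between the runs. Let $y$ be their common attitude in $x(t)$. The non-polynomial case follows from i). In the polynomial case, take any block $\Phi_\ell$ of $\Phi$. By ii), the unit vector $\Phi_\ell(y)$ is the mean of the unit vectors $\Phi_\ell(x_j'(t))$ over these bodies. Hence $P_\ell(y^\top x_j'(t))=1$, so $x_j'(t)=\pm y$. The minus sign is impossible, since both points are within $2r$ of the common average. $\square$

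In i), suppose also that both runs are continuous and that the attitudes in the first run stay distinct. The permutation is then constant in time, so no body reacts at all before $t_0+\tau_a^*$.

We now define the *team size* $\kappa$ of the average. If $F$ is not a polynomial, set $\kappa=\infty$. Otherwise, let $\kappa$ be the least $k$ for which there is a vector $c$ such that
$$
\Phi(x)+\Phi(y_1)+\dots+\Phi(y_k)=c \tag{6}
$$
has an admissible solution $(x,y_1,\dots,y_k)$ for every $x$ in some nonempty open set.

**Lemma 2.** *For every polynomial loss satisfying Assumption 1, $2\le\kappa\le N$. The normalized sum has $\kappa=2$, and the chordal mean has $\kappa=4$.*

*Proof.* No nonzero combination of the entries of $\Phi$ is constant on a ball. This excludes $k=0$. It also shows that the ranges of the differentials of $\Phi$, taken over a ball of radius $r$, span $\mathbb R^N$. At most $N$ points $y_j$ suffice to span. The implicit function theorem then solves (6) for $x$ near any given point of the ball, so $\kappa\le N$.

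Suppose that $k=1$, and consider one block of (6). It gives $\|c_\ell-\Phi_\ell(x)\|=1$, so the harmonic $c_\ell^\top\Phi_\ell(x)$ is constant on an open set. Hence $c_\ell=0$ and $P_\ell(x^\top y_1)=-1$. This forces $y_1=-x$, which is not admissible.

For the normalized sum, the tangent spaces at any two points $y_1\ne\pm y_2$ span $\mathbb R^{\nu+1}$. Thus $\kappa=2$.

For the chordal mean, take four linearly independent points $y_j$ in a ball of radius $r$. A traceless symmetric matrix orthogonal to the four ranges has every $y_j$ as an eigenvector. No two $y_j$ are orthogonal, so the eigenvalues coincide and the matrix is zero. Thus $\kappa\le4$.

Conversely, suppose that $k\le3$. Equation (6) says that $XX^\top=C$ is constant, where $X=[x\ y_1\cdots y_k]$. The range of $C$ contains an open subset of $\mathbb S^3$, so $C$ is invertible and $k=3$. Then $X^\top C^{-1}X=I_4$. In particular, $x^\top C^{-1}x=1$ on an open subset of $\mathbb S^3$, which gives $C=I_4$. The columns of $X$ are therefore orthogonal, contradicting admissibility. $\square$

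**Theorem 2.** *Under Assumptions 1 and 2, local feasibility requires the following two conditions.*

*a) There is an informed helper.*

*b) For every $a\in\mathcal T$, the set $\mathcal R_a$ contains an informed helper or at least $\kappa$ helpers.*

*Conversely, suppose that a) holds and that the sets $\mathcal R_a$ without an informed helper contain pairwise disjoint teams of $\kappa$ helpers. Then the latencies are locally feasible with bounded angular velocities.*

*In particular, a) and b) are necessary and sufficient when there is one tasked body. For a non-polynomial loss and any nonempty $\mathcal T$, the latencies are locally feasible if and only if*
$$
\forall a\in\mathcal T\ \ \exists j\in\mathcal H:\qquad\delta_{0j}\le T\ \text{ and }\ \delta_{aj}\le\tau_a. \tag{7}
$$
*Condition (7) implies*
$$
T+\tau_a\ge\delta_{0a}\qquad\forall a\in\mathcal T. \tag{8}
$$

*Proof.* We begin with necessity. Fix $t$ and start from constant signals. Choose $\gamma>0$ smaller than every positive number among the differences $\delta_{0j}-T$ and $\delta_{aj}-\tau_a$.

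Change the command only after $t-T-\gamma$, so that $q(t-T)=q$ ranges over a small ball. Uninformed helpers are unaffected at time $t$, and so are the tasked bodies by (3). Since the average changes, a) holds.

Now suppose that $\mathcal R_a$ consists of $k$ uninformed helpers. In addition to the command, change $w_a$ only after $t-\tau_a-\gamma$, so that $x_a(t)=x$ ranges over a small ball. The helpers in $\mathcal R_a$ take attitudes $y_1(x),\dots,y_k(x)$ that do not depend on $q$. The attitudes of all bodies outside $\mathcal R_a\cup\{a\}$ do not depend on $x$. By (1), the sum
$$
\psi(q,x)+\sum_{j=1}^k\psi(q,y_j(x))
$$
is therefore independent of $x$ for every $q$ in the ball.

If $F$ is not a polynomial, Lemma 1 confines $x$ to a fixed finite set, which is a contradiction. If $F$ is a polynomial, Lemma 1 gives (6), so $k\ge\kappa$. This proves b).

For sufficiency, assign to each tasked body $a$ an informed helper $j(a)\in\mathcal R_a$ if there is one, and its team otherwise. The admissible solutions of (6) form a semialgebraic set. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is smooth on a dense open subset (Bochnak et al. (1998)). We thus obtain smooth solutions $y_1(x),\dots,y_\kappa(x)$ on a small open set. Rotations act linearly on $\Phi$, so after shrinking this set we can rotate all teams into one ball of radius $r$.

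Choose a nominal configuration $x^0$ in that ball, consistent with these solutions, and fix one informed helper $j_0$. Write $q=q(t-T)$ and define the controller as follows.

- Each tasked body takes the attitude $x_a=w_a(t-\tau_a)$.
- The members of the team of $a$ take the attitudes $y_j(x_a)$.
- The other uninformed helpers stay at $x_j^0$.
- Each informed helper $j$ solves

$$
\psi(q,x_j)=\psi(q,x_j^0)-\sum_{a:\,j(a)=j}\{\psi(q,x_a)-\psi(q,x_a^0)\}-\mathbf 1_{\{j=j_0\}}\sum_{i\in\mathcal N}\psi(q,x_i^0). \tag{9}
$$

At $q=m(x^0)$ and $x_a=x_a^0$, equation (9) is solved by $x_j=x_j^0$. Since $\psi(q,\cdot)$ is a local diffeomorphism, it has a smooth solution on small neighborhoods $U_0$ and $U_a$ of these points. We take them small enough that the configuration stays admissible and all derivatives are bounded. Every body uses only the information allowed by Assumption 2.

By Lemma 1, a team and its tasked body together contribute their nominal amount to $\sum_i\psi(q,x_i)$. Summing (9) over the informed helpers therefore gives (1), and hence (2).

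Finally, for $\kappa=\infty$ conditions a) and b) reduce to (7), and (8) follows from $\delta_{0a}\le\delta_{0j}+\delta_{aj}$. $\square$

Under (7) no teams are needed, so the construction works near every admissible configuration.

As an example, take a chain of $n\ge3$ bodies with delay $h$ per link. The operator is attached to the first body without delay, and only the last body is tasked. For the Karcher mean, the latencies are locally feasible exactly when
$$
\tau_n\ge h\quad\text{and}\quad\lfloor T/h\rfloor+\lfloor\tau_n/h\rfloor\ge n-1.
$$
With $T=0$, the least reaction time is thus $(n-1)h$. It is $2h$ for the normalized sum and $\min\{4,n-1\}h$ for the chordal mean.

**Remark 2.** The construction extends to slow commands of unrestricted range. In Terunuma et al. (2026a), the interface generates a rotation $\bar R(t)$ whose speed is at most the coupling gain $k_s$, and the desired heading is $\bar R(t)\mathrm e_3$. Let $T'=\max\{T,\max_j\delta_{0j}\}$, so that every body knows $\bar R(t-T')$. Apply the controller in this moving frame, with $m(x^0)=\mathrm e_3$ and with the references expressed in the same frame. The desired average stays within $k_sT'$ of $\mathrm e_3$ there. For small $k_s$, the true mean heading then equals $\bar R(t-T)\mathrm e_3$ exactly, and it converges to the operator's reference whenever $\bar R\mathrm e_3$ does.

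## 4. Visibility of Early Reactions

In this section, we keep (3), relax (2), and ask how much the average must be disturbed when (8) fails. We consider the Karcher mean on $SO(3)$, so $\nu=3$ and $\psi(q,x)=\nabla_q\theta^2(q,x)=-2\log_qx$.

### 4.1 Setup

**Assumption 3.**

- There are $p\ge1$ tasked bodies and $n_I\ge1$ informed helpers. The sets $\mathcal R_a$ are pairwise disjoint and have $k\ge0$ elements each.
- For some $\sigma>0$, we have $T+\tau_a\le\delta_{0a}-\sigma$ for all $a\in\mathcal T$.
- $U_0$ is the open ball of radius $\rho$ about a point $q_0$, where $0<\rho\le\min\{v\sigma,\,rn_I/(2n)\}$.
- Each $U_a$ is an arc $g_a([-s,s])$ of a unit-speed geodesic with $g_a(0)=q_0$.

The *error* of a controller is the supremum of $\theta(m(x(t)),q(t-T))$ over all times and signals. Let $\varepsilon(s)$ be the infimum of the errors of all controllers satisfying Assumption 2 and (3).

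### 4.2 A Quantitative Estimate

The next lemma is a quantitative form of Lemma 1. It rests on the fact that the squared distance on $\mathbb S^3$ yields a Green function of the bi-Laplacian.

**Lemma 3.** *Let $K$ be the closed ball of radius $r_1<\pi/2$ about $q_0$. There is $c>0$, depending only on $k$, $r_1$ and $\rho$, such that all $x_0,\dots,x_k,y_0,\dots,y_k\in K$ satisfy*
$$
\int_{U_0}\Big\|\sum_{i=0}^k\{\psi(q,y_i)-\psi(q,x_i)\}\Big\|\,dq\ \ge\ c\prod_{i=0}^k\theta(y_0,x_i). \tag{10}
$$

*Proof.* The positive constants $c$ and $C$ below depend only on $k$, $r_1$ and $\rho$. Put $z=(x,y)$ and
$$
V_z(q)=\sum_i\{\theta^2(q,y_i)-\theta^2(q,x_i)\}.
$$
Fix $r_2\in(\pi/2,\pi-r_1)$, and let $L$ be the closed ball of radius $r_2$ about $q_0$. The function $\theta^2$ is analytic away from antipodal pairs, so $V_z(q)$ is jointly analytic near $K^{2k+2}\times L$. Define
$$
M(z)=\max_L(\|\nabla V_z\|+\|\nabla^2V_z\|),\qquad M_0(z)=\max_{\overline{U_0}}\|\nabla V_z\|.
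$$

We first show that $M\le CM_0$. Both functions are subanalytic. If the inequality fails for every $C$, the subanalytic set
$$
\{(z,\eta)\in K^{2k+2}\times(0,1):M_0(z)<\eta M(z)\}
$$
has a limit point with $\eta=0$. By curve selection, a limit point of a subanalytic set is the endpoint of an analytic arc that otherwise lies in the set (van den Dries and Miller (1996)). Let $(z(\lambda),\eta(\lambda))$ be such an arc, with $\eta(0)=0$.

Since $M(z(\lambda))>0$ for $\lambda>0$, Taylor expansion gives
$$
\nabla V_{z(\lambda)}=\lambda^jW+O(\lambda^{j+1})\quad\text{in }C^1(L)
$$
for some $j\ge0$ and some analytic vector field $W\not\equiv0$. The field $W$ cannot vanish throughout $U_0$, so $M_0/M$ has a positive limit along the arc. This contradicts $\eta(\lambda)\to0$, and so $M\le CM_0$.

This bound on the Hessian implies that $\|\nabla V_z\|\ge M_0/2$ on the part of $U_0$ within distance $1/(2C)$ of a point where $M_0$ is attained. Consequently,
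$$
M(z)\le C\int_{U_0}\|\nabla V_z\|\,dq. \tag{11}
$$

We next bound sums of harmonic functions. On radial functions, the Laplacian of $\mathbb S^3$ is $\Delta=\partial_\theta^2+2\cot\theta\,\partial_\theta$. Hence, for $\theta<\pi$,
$$
\Delta\theta^2=2+4\theta\cot\theta,\qquad\Delta^2\theta^2=-8.
$$
The function $\theta^2$ is Lipschitz, and $\Delta\theta^2$ has the singular part $-4\pi/(\pi-\theta)$ at the antipode. Green's formula therefore gives, for every smooth $\varphi$,
$$
\int_{\mathbb S^3}\theta^2(q,x)\,\Delta^2\varphi(q)\,dq=16\pi^2\varphi(-x)-8\int_{\mathbb S^3}\varphi\,dq. \tag{12}
$$

Let $G$ be harmonic on the open hemisphere centered at $q_0$. Fix a smooth cutoff $\chi$ that is supported in this hemisphere and equals one on the ball of radius $\pi-r_2$ about $q_0$. That ball contains $K$. For $\varphi(q)=(\chi G)(-q)$, the function $\Delta^2\varphi$ is supported in $L$ and has integral zero. By (12),
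$$
16\pi^2\Big|\sum_i\{G(y_i)-G(x_i)\}\Big|=\Big|\int_L\{V_z-V_z(q_0)\}\Delta^2\varphi\,dq\Big|\le C_GM(z), \tag{13}
$$
where $C_G$ does not depend on $z$.

It remains to choose finitely many functions $G$. We may assume that $q_0$ is the identity. Let $R(x)$ be the rotation with quaternion $x$. For a unit vector $e\in\mathbb R^3$, let $\zeta_e(x)\in\mathbb C$ be the stereographic projection of $R(x)e$ from $-e$. In axes with $e=\mathrm e_1$ and with $x=(\alpha_0,\alpha_1,\alpha_2,\alpha_3)$,
$$
\zeta_e(x)=\frac{\alpha_3-\mathrm i\alpha_2}{\alpha_0-\mathrm i\alpha_1}.
$$
Every power of $\zeta_e$ is holomorphic in these two complex coordinates and homogeneous of degree zero. It is therefore harmonic on the hemisphere $\alpha_0>0$.

Apply (13) to $\zeta_e,\zeta_e^2,\dots,\zeta_e^{k+1}$. By Newton's identities and the boundedness of $\zeta_e$ on $K$, the coefficients of $\prod_i(Z-\zeta_e(x_i))$ and $\prod_i(Z-\zeta_e(y_i))$ differ by at most $CM(z)$. Evaluating at $Z=\zeta_e(y_0)$ gives
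$$
\prod_i|\zeta_e(y_0)-\zeta_e(x_i)|\le CM(z). \tag{14}
$$

Let $\xi_i$ be a unit axis of $R(x_i)^\top R(y_0)$. Inverse stereographic projection is $2$-Lipschitz, so
$$
|\zeta_e(y_0)-\zeta_e(x_i)|\ge\tfrac12\|R(y_0)e-R(x_i)e\|=\|e\times\xi_i\|\sin\theta(y_0,x_i).
$$
Fix $k+2$ pairwise non-parallel unit vectors in advance. For sufficiently small $c$, any axis $\xi$ satisfies $\|e\times\xi\|<c$ for at most one of them. One of these vectors therefore has $\|e\times\xi_i\|\ge c$ for all $k+1$ axes. Moreover, $\sin\theta\ge c\theta$ on $[0,2r_1]$. Combining these bounds with (14) and (11) proves (10). $\square$

### 4.3 The Optimal Error

**Theorem 3.** *Consider the Karcher mean on $SO(3)$ under Assumptions 2 and 3. There are constants $c,C>0$, depending only on $k$, $r$ and $\rho$, such that for all sufficiently small $s>0$,*
$$
c\,\frac pn\,s^{k+1}\ \le\ \varepsilon(s)\ \le\ C\,\frac pn\,s^{k+1}. \tag{15}
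$$

*Proof.* We call $\mathcal R_a\cup\{a\}$ the group of $a$. Its helpers satisfy $\delta_{0j}\ge\delta_{0a}-\tau_a\ge T+\sigma$.

For the lower bound, consider a controller with error $\epsilon$. We may assume that $\epsilon\le\pi/4-r$, since otherwise the bound is immediate. Let $\gamma$ be as in the proof of Theorem 2, and let $s\le v\gamma$. Fix $t$ and start with all signals equal to $q_0$.

After time $t-T-\sigma$, move the command so that $q(t-T)$ is any chosen $q\in U_0$. After time $t-\tau_a-\gamma$, move $w_a$ so that $x_a(t)$ is any chosen point of $U_a$. At time $t$, the attitudes of each group depend only on the point chosen for its own task. All other attitudes depend only on $q$.

Taking $q=q_0$ shows that the groups lie in the ball $K$ of radius $r_1=r+\pi/4$ about $q_0$. For any $q$, the geodesic from $m(x(t))$ to $q$ stays within $\pi/2$ of every body. The Hessian of $\theta^2$ has norm at most $2$ there, so (1) yields
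$$
\Big\|\sum_{i\in\mathcal N}\psi(q,x_i(t))\Big\|\le2n\epsilon. \tag{16}
$$

Let the *resting attitudes* of a group be its $k+1$ attitudes when $w_a\equiv q_0$. Take $k+2$ equally spaced points on $U_a$, including its endpoints. An open ball of radius $s/(k+1)$ contains at most one of them. One of these points is therefore at distance at least $s/(k+1)$ from all the resting attitudes.

Let $b_a(q)\in T_q\mathbb S^3$ be the change in the group's contribution to the sum in (16) when $a$ is sent to that point. Lemma 3 gives $\int_{U_0}\|b_a\|\,dq\ge cs^{k+1}$. Hence some $q\in U_0$ satisfies $\sum_a\|b_a(q)\|\ge cps^{k+1}$.

Fix an orthonormal basis of $T_q\mathbb S^3$. For one of the six choices of a coordinate and a sign, the set $\mathcal T'$ of tasks whose vectors have that sign in that coordinate satisfies
$$
\Big\|\sum_{a\in\mathcal T'}b_a(q)\Big\|\ge\frac16\sum_{a\in\mathcal T}\|b_a(q)\|.
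$$
For this command, compare the run in which exactly the tasks in $\mathcal T'$ are displaced with the run in which none is. By (16), the left-hand side is at most $4n\epsilon$. This proves the lower bound.

For the upper bound, let $s<\rho/2$. When $w_a(t-\tau_a)=g_a(u)$, set $\phi=\arccos(u/(2s))$ and place the group of $a$ at the points
$$
g_a\Big(2s\cos\big(\phi+\tfrac{2\pi j}{k+1}\big)\Big),\qquad j=0,\dots,k,
$$
with $a$ at index $0$. This satisfies (3). The power sums of degrees $1,\dots,k$ of these cosines do not depend on $\phi$, because $\sum_j\exp(2\pi\mathrm i\,lj/(k+1))=0$ for $0<|l|\le k$. By Taylor's theorem for $u\mapsto\psi(q,g_a(u))$, the group's contribution to (1) differs from its value at $\phi=\pi/2$ by at most $Cs^{k+1}$, uniformly in $q\in U_0$.

Uninformed helpers outside the groups stay at $q_0$. For the $n-n_I$ bodies that are not informed helpers, let $x_i^0$ denote their attitudes when every $\phi$ equals $\pi/2$. With $q=q(t-T)$, all informed helpers take the attitude
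$$
\exp_q\Big(-\frac1{n_I}\sum_i\log_qx_i^0\Big).
$$
This point is within $(n/n_I)(\rho+2s)<r$ of $q_0$, so the configuration is admissible. The left-hand side of (1) at $q$ has norm at most $Cps^{k+1}$. On the ball of radius $r$ about $q_0$, the Hessian of the total loss is at least $4nr\cot2r$. It follows that $\theta(m(x(t)),q)\le C(p/n)s^{k+1}$. $\square$

Each additional helper improves the error by exactly one power of the amplitude. If fixed fractions of the bodies are tasked bodies and informed helpers, and $\sigma$ is fixed, then $\rho$ can be chosen independently of $n$. The constants in (15) then do not improve as the network grows.

## 5. Conclusion

This paper determined how communication delay limits stealthy rotational control, for averages defined by an analytic, strongly convex loss of distance. For non-polynomial losses, exact stealth requires that the command and each maneuver both reach a common helper in time. Polynomial losses allow a local team to replace that helper, and the normalized sum needs the smallest team. For the Karcher mean on $SO(3)$, we also found the exact order of the error caused by small, early, single-axis maneuvers with disjoint teams.

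The constructions are kinematic and require small ranges or slow commands. Two questions remain open: the exact feasibility condition for polynomial losses when several tasks must share uninformed helpers, and the optimal error exponent for maneuvers about all three axes.
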